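# The Price of Expressivity in Private Graph Representations Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise expressivity costs under edge differential privacy. Indri, Drucks and Gärtner (2026) obtain private graph embeddings that are expressive in expectation by perturbing homomorphism densities. Their variance grows linearly with the number of patterns, and hence exponentially with pattern size when a whole class is released. We remove this dependence. We construct an unbiased, $\rho$-zCDP embedding of $n$-node graphs in which every pattern $F$ with treewidth at most $k$ and at most $m$ edges has standard deviation
$$O\!\left(\frac{e(F)\,\log\log m\,\log\log k}{\sqrt\rho\,n^2}\right),$$
provided that $\rho n$ exceeds a polynomial in $m$ whose degree depends on $k$. We prove a matching lower bound for all $\rho$-zCDP mechanisms, biased or not. The main tool is a Euclidean version of the counting lemma.

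## 1 Introduction

We study how accurately a private mechanism can release an expressive graph representation. Homomorphism densities are a natural test case. Together with the node count, the densities of all patterns determine a graph (Lovász, 1967). Those of treewidth at most $k$ capture the $k$-dimensional Weisfeiler–Leman test, $k$-WL (Dvořák, 2010; Dell et al., 2018).

The main theorem of Indri et al. (2026, Theorem 4.8) adds independent Gaussian noise, scaled to the smooth sensitivity, to the densities of $d$ patterns. The embedding is unbiased and $(2\rho+4d\beta^2,\frac1{4\beta})$-tCDP, where $\beta$ is the smoothing parameter. Its worst-case variance per coordinate is of order $\sum_{i\le d}e(F_i)^2/(\rho n^4)$.

This leaves two questions. Even the trees with $m$ edges are exponentially many, so is the dependence on $d$ necessary? And since the result bounds the noise of one mechanism from above, must *every* mechanism pay for a more expressive class? We answer no to the first question and yes to the second, and we find the exact order of the payment. Throughout, $L(x)=\ln\ln(16x)$.

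**Main contributions.**

- **(i)** We give an unbiased $\rho$-zCDP embedding that releases all patterns with treewidth at most $k$ and at most $m$ edges. Each has only $O(L(m)L(k))$ times the noise that it would need alone in the worst case (Theorem 4.4). For fixed $k$ and $\rho$, this covers $\exp(n^{\Omega(1)})$ patterns.
- **(ii)** We show that the factor $L(m)L(k)$ is necessary (Theorem 4.6).
- **(iii)** We combine our embedding with that of Indri et al. to attain, up to absolute constants, the better of the two variance bounds on every graph (Corollary 4.5).

## 2 Related Work

Expressivity in expectation was introduced by Welke et al. (2023) and brought to privacy by Indri et al. (2026), the work closest to ours. The latter builds on smooth sensitivity (Nissim et al., 2007; Bun et al., 2018). Work on private subgraph counting mostly fixes one pattern, both in the central model (Karwa et al., 2011) and in the local model (Eden et al., 2023; Chen & Peng, 2026). Chen et al. (2026) answer many range queries, again for one pattern. Evaluating counting polynomials on a noisy adjacency matrix, as local algorithms do, serves all patterns at once but loses a factor $n$. Chen & Peng (2026) reduce this loss to $\sqrt n$ for a fixed pattern with a second round of corrections. General query release (Hardt & Rothblum, 2010) depends only logarithmically on $d$, but it is biased and loses a power of the database size. We know of no earlier bound for a whole WL class that avoids both a power of $d$ and a power of $n$.

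We borrow several ideas. Correlated Gaussian noise governed by the $\gamma_2$ norm is well understood for *linear* queries (Edmonds et al., 2020; Nikolov & Tang, 2024). Densities are nonlinear, and our task is to bound this norm uniformly over a neighborhood that can be located privately. We locate it by fitting a graph to a noisy adjacency matrix in cut norm, as in Gupta et al. (2012). We remove bias with a rare, reweighted correction, in the spirit of Kamath et al. (2023). Our lower bound uses the $\chi^2$ argument of Nikolov & Tang (2024), with a prior added as in the van Trees inequality to cover biased mechanisms.

## 3 Preliminaries

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. Appendix A collects the facts on factorization norms that we use.

### 3.1 Graph theory and expressivity

Input graphs $G$ are simple, with node set $[n]$ and adjacency matrix $A_G$. A *pattern* is a simple graph $F$, up to isomorphism, with $e(F)\ge1$ edges and no isolated nodes. For $1\le k\le m$, let $\mathcal F_{k,m}$ be the set of patterns with treewidth at most $k$ and at most $m$ edges. Listing edges shows that $|\mathcal F_{k,m}|\le(2m+1)^{2m}$.

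**Definition 3.1 (Density and cut norm).** For a symmetric $n\times n$ matrix $W$, let
$$t(F,W)=\mathbb E\prod_{uv\in E(F)}W(z_u,z_v),\qquad \|W\|_\square=\frac1{n^2}\max_{S,T\subseteq[n]}\Big|\sum_{x\in S,\,y\in T}W(x,y)\Big|,$$
where the $z_u$ are independent and uniform on $[n]$. Put $t(F,G)=t(F,A_G)$ and $d_\square(G,G')=\|A_G-A_{G'}\|_\square$.

By bilinearity, $|\mathbb E\,W(z,z')p(z)q(z')|\le\|W\|_\square$ for all $p,q:[n]\to[0,1]$.

**Definition 3.2 (Expressivity in expectation).** A random embedding is *$\mathcal F$-expectation-expressive* if two graphs have the same mean embedding exactly when they have the same node count and the same homomorphism counts from all $F\in\mathcal F$. It is *expectation-complete* if they have the same mean exactly when they are isomorphic.

As in Indri et al. (2026), the public node count is appended to every embedding.

### 3.2 Differential privacy

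Two graphs on $[n]$ are *neighbors* if they differ in one edge. Their cut distance is then $2/n^2$.

**Definition 3.3 (Bun & Steinke, 2016; Bun et al., 2018).** A mechanism $\mathcal M$ is *$(\rho,\omega)$-tCDP* if the Rényi divergence satisfies $D_\alpha(\mathcal M(G)\|\mathcal M(G'))\le\rho\alpha$ for all neighbors and all $\alpha\in(1,\omega)$. It is *$\rho$-zCDP* if this holds with $\omega=\infty$.

We use the following facts from these two papers.

- Post-processing preserves both notions. Under adaptive composition the parameters $\rho$ add and the smallest $\omega$ is kept.
- Pure $\epsilon$-DP implies $\epsilon^2/2$-zCDP.
- If a statistic changes by at most $\Delta$ between neighbors in the norm $(x^\top\Sigma^{-1}x)^{1/2}$, then adding $\mathcal N(0,\sigma^2\Sigma)$ is $\Delta^2/(2\sigma^2)$-zCDP.

## 4 The Optimal Expressivity-Privacy Trade-off

We first define the embedding for generic covariance matrices and show that it is unbiased. We then choose the covariances, and finally prove that the resulting error is optimal. All proofs are in Appendix B.

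Fix $1\le k\le m$ and $0<\rho\le1$. Put
$$d=|\mathcal F_{k,m}|,\qquad H=(2m+1)^{12(k+1)3^k},\qquad \tau(G)=\Big(\frac{t(F,G)}{e(F)}\Big)_{F\in\mathcal F_{k,m}}\in[0,1]^d .$$
Our accuracy guarantee assumes
$$\rho n\ge(2m+1)^{c_k},\qquad c_k=49(k+1)3^k. \tag{1}$$
This implies $\rho n\ge512H^4$.

### 4.1 Expressivity in expectation

Suppose that each graph $B$ on $[n]$ is assigned a positive definite $d\times d$ matrix $\Sigma_B$, and write $\|x\|_B=(x^\top\Sigma_B^{-1}x)^{1/2}$. Let $P_F$ be the multilinear polynomial in the $\binom n2$ adjacency entries that agrees with $t(F,\cdot)$ on graphs.

The mechanism first relabels $G$ uniformly at random, which makes its output law isomorphism invariant. It then performs four steps.

1. **Locate.** Draw $Y=A_G+Z$, where $Z$ is symmetric with zero diagonal and independent $\mathcal N(0,2/\rho)$ entries above it. Let $B$ be a graph minimizing $\|Y-A_B\|_\square$.

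2. **Split.** Let $\Pi$ be the radial projection onto $\{x:\|x\|_B\le1/H\}$. Define
$$\chi(G)=\min\{1,(2-4H\,d_\square(G,B))_+\},$$
$$f(G)=\chi(G)\,\Pi\big(\tau(G)-\tau(B)\big),\qquad h(G)=\tau(G)-\tau(B)-f(G).$$

3. **Perturb.** Independently draw
$$\tilde f=f(G)+\mathcal N\Big(0,\frac{162}{\rho n^4}\Sigma_B\Big),\qquad \tilde h=h(G)+\mathcal N\Big(0,\frac{8d}{\rho}I\Big),$$
and a bit $\xi$ that equals $1$ with probability
$$\pi(G)=\tfrac12\exp\Big(-\tfrac14\sqrt\rho\,n^2\big(H^{-2}-d_\square(G,B)\big)_+\Big).$$

4. **Output.** For $F\in\mathcal F_{k,m}$, set $\tilde t(F,G)=e(F)\,\big(\tau(B)+\tilde f+2\xi\tilde h\big)_F$. For all other patterns, set $\tilde t(F,G)=P_F(Y)$.

If (1) fails, the mechanism uses $P_F(Y)$ for every pattern. In both cases, finitely many numbers describe the whole output.

**Theorem 4.1.** *Suppose that $\|\tau(G)-\tau(B)\|_B\le1/H$ whenever $d_\square(G,B)\le H^{-2}$. Then $\mathbb E\,\tilde t(F,G)=t(F,G)$ for all $F$ and $G$. Consequently, $\tilde t$ is expectation-complete, and its restriction to any class $\mathcal F$ is $\mathcal F$-expectation-expressive.*

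### 4.2 Privacy guarantees

The counting lemma (Lovász, 2012) states that $\|\tau(G)-\tau(G')\|_\infty\le d_\square(G,G')$. Gaussian noise needs a Euclidean norm, and passing from $\ell_\infty$ to $\ell_2$ costs $\sqrt d$. Our main technical result shows that, near any graph, a much better Euclidean norm exists.

**Theorem 4.2 (Euclidean counting lemma).** *For every graph $B$ on $[n]$ there is a positive definite $\Sigma_B$ with diagonal entries $O(L(m)^2L(k)^2)$ such that:*

- *(a) $\|\tau(G)-\tau(G')\|_B\le1/n^2$ for all neighbors $G,G'$ within cut distance $1/H$ of $B$;*
- *(b) $\|\tau(G)-\tau(B)\|_B\le1/H$ for all $G$ within cut distance $H^{-2}$ of $B$.*

The idea is that the effect of an edge $xy$ on a density is an inner product. One factor is a tensor product of the adjacency rows of $x$ and $y$. It depends on the pattern only through three integers. All other information about the pattern sits in the second factor, which has norm at most one. That second factor also depends on $G$, and we control this dependence by an expansion around $B$ indexed by the matchings of the pattern.

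From now on the mechanism uses these matrices.

**Theorem 4.3.** *The embedding $\tilde t$ is $\rho$-zCDP.*

### 4.3 Private and expressive representations with optimal noise

We can now state the main result.

**Theorem 4.4.** *The embedding $\tilde t$ is $\rho$-zCDP, unbiased and expectation-complete. Under (1), for every graph $G$ on $[n]$ and every $F\in\mathcal F_{k,m}$,*
$$\operatorname{Var}\tilde t(F,G)\le V_F:=C\,\frac{e(F)^2L(m)^2L(k)^2}{\rho\,n^4},$$
*where $C$ is an absolute constant. Moreover, for any $\kappa\in(0,1)$, with probability at least $1-\kappa-2e^{-n}$, all $F\in\mathcal F_{k,m}$ satisfy $|\tilde t(F,G)-t(F,G)|\le\sqrt{2V_F\ln(2d/\kappa)}$.*

Neither the variance nor the privacy parameter depends on $d$, and the Rényi order is not truncated. Since $\ln d\le2m\ln(2m+1)$, a single release also approximates all of $\mathcal F_{k,m}$ simultaneously to within $\operatorname{poly}(m)/(\sqrt\rho\,n^2)$.

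On sparse graphs the smooth sensitivity can be far below its worst case. This advantage can be kept.

**Corollary 4.5.** *Assume (1). Let $F_1,\dots,F_{d'}\in\mathcal F_{k,m}$ and $0<\beta<1/4$. Let $S(G)$ be the $\ell_2$ norm of the vector of $\beta$-smooth sensitivities of their densities. There is an unbiased $(3\rho+(4d'+\frac12)\beta^2,\frac1{4\beta})$-tCDP release of these densities whose $i$-th coordinate has variance at most $9\min\{S(G)^2/(2\rho),\,V_{F_i}\}$.*

Here $S(G)^2/(2\rho)$ is the variance in Theorem 4.8 of Indri et al. Our last result shows that Theorem 4.4 is optimal.

**Theorem 4.6.** *There are absolute constants $c,C_0>0$ with the following property. Let $\rho n\ge C_0m^3$, and let $\hat t$ be any $(\rho,\omega)$-tCDP mechanism with $2<\omega\le\infty$. Then some graph $G$ on $[n]$ and some complete bipartite $F\in\mathcal F_{k,m}$ satisfy*
$$\mathbb E\big(\hat t(F,G)-t(F,G)\big)^2\ge c\,\frac{e(F)^2L(m)^2L(k)^2}{\rho\,n^4}.$$

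Table 1: Worst-case root mean squared error for releasing $\mathcal F_{k,m}$, in units of $e(F)/(\sqrt\rho\,n^2)$, when $\rho n\ge C_0(2m+1)^{c_k}$. The first two rows are verified in Appendix B.3.

| Mechanism | Error |
|---|---|
| Smooth sensitivity (Indri et al., 2026) | $\Omega(\sqrt d)$, where $d=2^{\Omega(m)}$ |
| Noisy adjacency matrix, $P_F(Y)$ | $\Omega(n)$ |
| Theorem 4.4 | $O(L(m)L(k))$ |
| Every mechanism (Theorem 4.6) | $\Omega(L(m)L(k))$ |

In these units, the optimal error is $\Theta(\log\log m)$ for trees, the class of message-passing GNNs. It is $\Theta((\log\log m)^2)$ for all patterns with at most $m$ edges. *At a fixed number of pattern edges, moving from 1-WL to $k$-WL multiplies the necessary noise by $\Theta(\log\log k)$.*

## 5 Conclusion

On large graphs, a more expressive pattern class does force more noise, but only by a doubly logarithmic factor beyond the sensitivity of each pattern. The exponential cost of independent noise is avoidable, even with exact unbiasedness and a stronger privacy guarantee.

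**Limitations.** The exponent $c_k$ is large and unoptimized. We do not give an efficient implementation, and we make no claim about small benchmark graphs. Optimality is in the worst case over graphs and patterns, with the error of $F$ measured relative to $e(F)$.

**Future work.** It remains to find the optimal error below the threshold (1), under a degree bound, and under pure DP.

## References

M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

X. Chen, R. Bai, P. Peng. Differentially private range subgraph counting. arXiv:2606.08179, 2026.

X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

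N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 1985.

H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.

C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

T. Eden, Q. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. *ICALP*, 2023.

A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. *TCC*, 2012.

M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

P. Indri, T. Drucks, T. Gärtner. On the trade-off between expressivity and privacy in graph representation learning. *ICLR*, 2026.

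G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-variance-privacy trilemma for statistical estimation. Preprint, 2023.

V. Karwa, S. Raskhodnikova, A. Smith, G. Yaroslavtsev. Private analysis of graph structure. *PVLDB*, 2011.

L. Lovász. Operations with structures. *Acta Math. Hungar.*, 1967.

L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024. arXiv:2301.13850.

K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

P. Welke, M. Thiessen, F. Jogl, T. Gärtner. Expectation-complete graph representations with homomorphisms. *ICML*, 2023.

## A Additional Preliminaries

**Treewidth.** Treewidth does not increase under taking minors. A graph of treewidth at most $k$ has a chordal supergraph on the same nodes, and a node order, in which the earlier neighbors $N^-(w)$ of each node $w$ form a clique of size at most $k$. In particular, it is $(k+1)$-colorable and has an orientation with out-degrees at most $k$.

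**Factorizations.** Consider an array $V$ whose entries $V(i,j)$ in row $i$ lie in a Hilbert space $\mathcal H_i$. Its *cost* $\gamma(V)$ is the infimum of all $\lambda$ for which $V(i,j)=T_i\phi_j$. Here the vectors $\phi_j$ lie in a common Hilbert space and have norm at most $\lambda$, and the linear maps $T_i$ have norm at most $1$. For real matrices this is the $\gamma_2$ norm. All spaces $L^2([n]^a)$ carry the uniform probability measure.

**Lemma A.1.**

- *(a) For entrywise sums and tensor products, $\gamma(V+V')\le\gamma(V)+\gamma(V')$ and $\gamma(V\otimes V')\le\gamma(V)\gamma(V')$.*
- *(b) The cost does not increase if we repeat or delete rows or columns, insert zero rows or columns, take convex combinations of columns, or apply a linear map of norm at most $1$ to a row. Replacing the rows of a matrix by linear combinations with absolute coefficient sum at most $s$ multiplies the cost by at most $s$.*
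- *(c) If $V$ has at most $N$ distinct rows and all entries have norm at most $\lambda$, then $\gamma(V)\le\sqrt N\lambda$.*
- *(d) The $N\times N$ matrix $\mathbf 1[i\le j]$ has cost at most $1+\lceil\log_2N\rceil$.*

*Proof.* For sums, take factorizations with bounds $\lambda,\lambda'$ and put $s=\lambda/(\lambda+\lambda')$. Use the maps $(\sqrt s\,T_i,\sqrt{1-s}\,T_i')$ and the vectors $(\phi_j/\sqrt s,\phi'_j/\sqrt{1-s})$. For products, tensor the two factorizations. For (b), apply the same operations to the factors. For (c), let $\phi_j$ be the direct sum of the entries of column $j$ in the distinct rows. Part (d) is the binary tree construction (Dwork et al., 2010; Chan et al., 2011): each prefix is a disjoint union of at most $1+\lceil\log_2N\rceil$ dyadic intervals, and each point lies in at most that many. ∎

## B Missing Proofs

### B.1 Expressivity

*Proof of Theorem 4.1.* Multilinearity and independence give $\mathbb EP_F(Y)=t(F,G)$. For the other coordinates, condition on the relabeling and on $Y$. If $d_\square(G,B)\le H^{-2}$, then $\chi(G)=1$ and $\Pi$ fixes $\tau(G)-\tau(B)$, so $h(G)=0$. Otherwise $\pi(G)=1/2$. In both cases $\mathbb E[2\xi\tilde h]=h(G)$. Hence $\tau(B)+\tilde f+2\xi\tilde h$ has conditional mean $\tau(G)$.

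Given $n$, densities and homomorphism counts determine each other. Completeness then follows from Lovász's theorem that homomorphism counts determine a graph up to isomorphism. ∎

### B.2 Privacy

We begin with two lemmas on tensor powers. For an integer $a\ge1$, let $r(a)$ be the least power of $8/7$ that is at least $a$, and let $r(0)=0$. Put $\sigma(a,\delta)=\mathbf 1[r(a)\delta\le1/4]$.

**Lemma B.1.** *Index rows by $a\in\{0,\dots,\ell\}$, where $\ell\ge1$. Index columns by pairs $(p,\delta)$ with $p:[n]\to[0,1]$ and $\delta\le1-\mathbb Ep\le2\delta$. Then the matrix $\sigma(a,\delta)$ has cost $O(L(\ell))$, and the array $p^{\otimes a}-\sigma(a,\delta)\mathbf 1\in L^2([n]^a)$ has cost $O(1)$.*

*Proof.* The function $r$ takes $O(\log2\ell)$ values on the rows, so the first claim follows from Lemma A.1(d).

In the second array, row $0$ vanishes. For each $r=(8/7)^i$ with $i\ge0$, put $N=\lfloor r\rfloor\ge r/2$. If $r(a)=r$, then $7N/8\le a\le N$. With $\alpha=-\ln\mathbb Ep$, define
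$$\phi_r(p)=\Big(\frac{(N\alpha/4)^j}{j!}\,p^{\otimes N}\Big)_{j\ge0}\in\bigoplus_{j\ge0}L^2([n]^N),$$
and set $\phi_r(0)=0$. For $r(a)=r$, define
$$T_a\big((g_j)_j\big)=\sum_{j\ge0}\Big(\frac{4(N-a)}N\Big)^j\,\mathbb E[g_j\mid\text{first $a$ coordinates}].$$
Then $\|T_a\|^2\le\sum_j4^{-j}=4/3$, and
$$T_a\phi_r(p)=e^{(N-a)\alpha}(\mathbb Ep)^{N-a}p^{\otimes a}=p^{\otimes a}.$$
The identity $T_a\phi_r(p)=p^{\otimes a}$ also holds for $p=0$.

Since $\|p^{\otimes N}\|\le e^{-N\alpha/2}$ and $\alpha\ge\delta$, we have $\|\phi_r(p)\|\le e^{-N\alpha/4}\le e^{-r\delta/8}$. If $r\delta\le1/4$, then $1-\mathbb Ep\le1/2$, so $\alpha\le4\delta$ and
$$\|\phi_r(p)-\phi_r(\mathbf 1)\|^2\le\mathbb E(1-p^{\otimes N})+(e^{r\delta}-1)^2\le3r\delta .$$
Therefore the vector $\bigoplus_r\big(\phi_r(p)-\mathbf 1[r\delta\le1/4]\,\phi_r(\mathbf 1)\big)$ has squared norm at most
$$\sum_{r\delta\le1/4}3r\delta+\sum_{r\delta>1/4}e^{-r\delta/4}=O(1),$$
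because $r$ runs over a geometric sequence. Applying $T_a$ to its component $r(a)$ gives the required entry. ∎

**Lemma B.2.** *Let $1\le\ell\le m$. Index rows by triples of nonnegative integers with $a+c\le m$ and $b+c\le\ell$, and columns by pairs $p,q:[n]\to[0,1]$. Then the array $p^{\otimes a}\otimes q^{\otimes b}\otimes(pq)^{\otimes c}$ has cost $O(L(m)L(\ell))$.*

*Proof.* Let $\delta_p=1-\mathbb Ep$, $\delta_q=1-\mathbb Eq$ and $\delta=\max(\delta_p,\delta_q)$. Then $\delta\le1-\mathbb E[pq]\le2\delta$. Use Lemma B.1 to split each of the three factors into a threshold and a remainder, and expand.

Seven of the eight terms contain a remainder, and so at most two thresholds. Since $b,c\le\ell$, each of them costs $O(L(m)L(\ell))$. The eighth is the constant function with value
$$\sigma(a,\delta_p)\,\sigma(b,\delta_q)\,\sigma(c,\delta)=\sigma(\max(a,c),\delta_p)\,\sigma(\max(b,c),\delta_q).$$
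This is again a product of two thresholds, and it obeys the same bound. ∎

The next lemma counts the ways in which a pattern can attach to a small node set. Let $U$ be an ordered set of nodes of $F\in\mathcal F_{k,m}$. Color the edges meeting $U$ with three colors, using only the first two on edges that leave $U$. Edges inside $U$ may also be omitted. The *type* of this configuration is the colored graph on $U$ and its neighbors, up to color-preserving isomorphisms that respect the order of $U$.

**Lemma B.3.** *For a given $|U|$ there are at most $(2m+1)^{5\cdot3^k|U|}$ types.*

*Proof.* Take the chordal supergraph and node order from Appendix A. Put $U^+=U\cup\bigcup_{u\in U}N^-(u)$, so that $|U^+|\le(k+1)|U|$. If $w\notin U^+$, all neighbors of $w$ in $U$ precede $w$, and hence form a clique in the supergraph. They therefore lie in $\{u\}\cup N^-(u)$, where $u$ is the last of them.

Number the nodes of $F$ within $[2m]$. The type is determined by the following data, written over the alphabet $\{0,\dots,2m\}$ with padding.

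- Each $u\in U$, in order, together with $N^-(u)$. This takes $(k+1)|U|$ symbols.
- The at most $k|U^+|$ colored edges inside $U^+$. This takes $3k(k+1)|U|$ symbols.
- For each $u\in U$ and each two-colored subset of $\{u\}\cup N^-(u)$ containing $u$, the number of nodes outside $U^+$ with exactly that colored neighborhood in $U$. This takes $2\cdot3^k|U|$ symbols.

The claim follows from $(k+1)(3k+1)\le3^{k+1}$. ∎

For an ordered edge $(u,v)$ of $F$, define the rooted density
$$t^{xy}_{uv}(F,W)=\mathbb E\Big[\prod_{e\in E(F)\setminus\{uv\}}W_e\ \Big|\ z_u=x,\ z_v=y\Big],$$
where $W_e=W(z_w,z_{w'})$ for $e=ww'$. Let $G'=G+xy$ and $W_s=(1-s)A_G+sA_{G'}$. Differentiating $t(F,W_s)$ in $s$ gives
$$\frac{n^2}2\big(\tau(G')-\tau(G)\big)_F=\frac1{2e(F)}\sum_{(u,v)}\int_0^1t^{xy}_{uv}(F,W_s)\,ds, \tag{2}$$
where the sum is over the $2e(F)$ ordered edges.

*Proof of Theorem 4.2.* Let $W$ range over the symmetric $[0,1]$-valued matrices for which $D=W-A_B$ satisfies $\|D\|_\square\le\eta$, where $\eta\le1/H$. We treat two matrices together.

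- The *rooted* matrix has entries $t^{xy}_{uv}(F,W)$, rows $(F,u,v)$ and columns $(W,x,y)$. For it, let $U_0=\{u,v\}$.
- The *unrooted* matrix has entries $t(F,W)$, rows $F$ and columns $W$. For it, let $U_0=\emptyset$.

**Step 1: expansion over matchings.** Order the edges of $F-U_0$. Given a matching $M$ of $F-U_0$, call an edge outside $M$ *blocked* if it shares a node with an earlier edge of $M$. Then
$$\prod_{e\in E(F-U_0)}W_e=\sum_M\ \prod_{e\in M}D_e\prod_{e\text{ blocked}}W_e\prod_{\text{other }e}(A_B)_e. \tag{3}$$
To see this, expand $\prod_e((A_B)_e+D_e)$ over the set $S$ of edges that receive $D$, and group the sets $S$ by their greedy matching. That matching equals $M$ exactly when $S$ consists of $M$ and an arbitrary set of blocked edges. Summing over these sets gives (3).

Substituting (3) writes each of our two matrices as a sum of *levels* $j=|M|$.

**Step 2: the levels $j\ge1$ have total cost at most $H\eta$.** Fix $j\ge1$ and a matching $M$ of size $j$. Let $U=U_0\cup V(M)$, ordered with the roots first, so $|U|\le4j$. Color each edge meeting $U$ by the matrix it carries: $W$, $A_B$ or $D$. In the rooted case, omit $uv$. All edges of $F-U$ carry $A_B$.

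Let $\Phi$ be the product over the colored edges, averaged over the variables $z_w$ with $w\in V(M)$. It is a function of the variables of the neighbors of $U$ outside $U$. The term of $M$ equals $\langle g,\Phi\rangle$, where $g$ is the conditional expectation of $\prod_{e\in E(F-U)}(A_B)_e$ given these variables. Note that $0\le g\le1$ and that $g$ does not depend on the column. Up to a permutation of coordinates, $\Phi$ depends only on the column and the type.

Contracting $M$ in $F[V(M)]$ gives a $(k+1)$-colorable graph. Hence $M$ contains $\nu=\lceil j/(k+1)\rceil$ edges of which no two are joined by an edge of $F$. Fix all variables except those of these $\nu$ edges. The integrand becomes a constant of modulus at most $1$ times $\nu$ factors $D(z,z')p(z)q(z')$ in disjoint variables, with $0\le p,q\le1$. Thus, pointwise,
$$|\Phi|\le\eta^\nu\le H\eta\cdot H^{-j/(k+1)}=H\eta\,(2m+1)^{-12\cdot3^kj}.$$
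There are at most $(2m+1)^{20\cdot3^kj}$ types by Lemma B.3, and at most $m^j$ matchings per row. By Lemma A.1(b,c), level $j$ costs at most
$$m^j(2m+1)^{10\cdot3^kj}\cdot H\eta\,(2m+1)^{-12\cdot3^kj}\le2^{-j}H\eta .$$
Summing over $j\ge1$ proves the claim.

**Step 3: level $0$ of the rooted matrix.** Among the nodes other than $u$ and $v$, let $a$, $b$ and $c$ count those adjacent to $u$ only, to $v$ only, and to both. With $p=W(x,\cdot)$ and $q=W(y,\cdot)$, the entry is
$$\big\langle g,\ p^{\otimes a}\otimes q^{\otimes b}\otimes(pq)^{\otimes c}\big\rangle,$$
where again $0\le g\le1$ does not depend on the column. Split the rows according to which root has the smaller degree. Lemma B.2 then shows that, for any $\ell\ge1$, the rows with $\min(\deg u,\deg v)\le\ell$ have cost $O(L(m)L(\ell))$.

An orientation with out-degrees at most $k$ gives the inequality of Chiba & Nishizeki (1985):
$$\sum_{uv\in E(F)}\min(\deg u,\deg v)\le k\sum_u\deg u=2k\,e(F).$$
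Assign each edge to the least class $i\ge0$ with $\min(\deg u,\deg v)\le2^ik$. Class $i$ contains at most a fraction $2^{2-i}$ of the edges of $F$. Also $L(2^ik)\le(1+i)L(k)$. So, after averaging over the ordered edges of each pattern, level $0$ costs
$$\sum_{i\ge0}2^{2-i}\,O\big(L(m)L(2^ik)\big)=O(L(m)L(k)).$$

**Step 4: the covariance.** For neighbors as in (a), every $W_s$ is within $1/H$ of $A_B$ in cut norm, by convexity. Apply (2), Step 3, and Step 2 with $\eta=1/H$. The matrix with columns $n^2(\tau(G')-\tau(G))$ then has cost $O(L(m)L(k))$.

Level $0$ of the unrooted matrix is $t(F,B)$. By Step 2 with $\eta=H^{-2}$, the matrix with columns $H(\tau(G)-\tau(B))$, for $G$ as in (b), has cost at most $1$.

Concatenate these two matrices. Each column has the form $x=T\phi$, where $\|\phi\|\le\lambda=O(L(m)L(k))$ and the rows of $T$ have norm at most $1$. Set $\Sigma_B=\lambda^2TT^*+I$. Its diagonal entries are at most $\lambda^2+1$. For all $w\in\mathbb R^d$ we have $\langle w,x\rangle^2\le\lambda^2\|T^*w\|^2\le w^\top\Sigma_Bw$. Hence $\|x\|_B\le1$, which gives (a) and (b). ∎

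*Proof of Theorem 4.3.* Fix the relabeling, which is independent of the data. Releasing $Y$ is $\rho/4$-zCDP. This finishes the proof if (1) fails, so assume (1). Fix $Y$, and let $G,G'$ be neighbors.

If $\chi(G)=\chi(G')=0$, then $f(G)=f(G')$. Otherwise both graphs are within cut distance $1/(2H)+2/n^2\le1/H$ of $B$. The map $\Pi$ is $1$-Lipschitz in $\|\cdot\|_B$, and $|\chi(G)-\chi(G')|\le8H/n^2$. By Theorem 4.2(a),
$$\|f(G)-f(G')\|_B\le\frac1{n^2}+\frac{8H}{n^2}\cdot\frac1H=\frac9{n^2}.$$
So $\tilde f$ is $\rho/4$-zCDP.

The vector $f(G)$ is $\tau(G)-\tau(B)$ times a scalar in $[0,1]$. Hence $h(G)\in[-1,1]^d$, its $\ell_2$ sensitivity is at most $2\sqrt d$, and $\tilde h$ is $\rho/4$-zCDP.

Finally, $\ln\pi$ changes by at most $\sqrt\rho/2$. Since $\pi\le1/2$, the same bound holds for $\ln(1-\pi)$. So $\xi$ is $\rho/8$-zCDP. Composition and post-processing complete the proof. ∎

### B.3 Private and expressive representations

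*Proof of Theorem 4.4.* By Theorems 4.1–4.3, only the accuracy claims remain. The estimate is unbiased given the relabeling and $Y$, so
$$\frac{\operatorname{Var}\tilde t(F,G)}{e(F)^2}\le\frac{162\,\mathbb E(\Sigma_B)_{FF}}{\rho n^4}+4\Big(1+\frac{8d}\rho\Big)\Pr[\xi=1]. \tag{4}$$

The choice of $B$ gives $d_\square(G,B)\le2\|Z\|_\square$. Each sum of $Z$ over a set $S\times T$ is a centered Gaussian with variance at most $4n^2/\rho$. Since $\rho n\ge512H^4$,
$$\Pr\big[\|Z\|_\square>H^{-2}/4\big]\le2\cdot4^n\exp\Big(-\frac{\rho n^2}{128H^4}\Big)\le e^{-n}.$$
Outside this event, $\pi(G)\le\exp(-\sqrt\rho\,n^2/(8H^2))\le e^{-n}$. Thus $\Pr[\xi=1]\le2e^{-n}$.

Since $\ln d\le(2m+1)^2\le n/2$, the last term of (4) is at most $72e^{-n/2}/\rho=O(1/(\rho n^4))$. Theorem 4.2 bounds the first term.

When $\xi=0$ and $\|Z\|_\square\le H^{-2}/4$, we have $h(G)=0$, and the error in $\tau$ equals the Gaussian noise in $\tilde f$. By the two bounds above, this happens with probability at least $1-2e^{-n}$. A Gaussian tail bound and a union bound over the $d$ coordinates give the last claim. ∎

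*Proof of Corollary 4.5.* By Indri et al. (2026, Theorem 4.6), adding $\mathcal N(0,v I)$ to the densities, with $v=S(G)^2/(2\rho)$, is $(2\rho+4d'\beta^2,\frac1{4\beta})$-tCDP. Run this mechanism and ours independently. Also release $\ln S(G)+N$ for an independent $N\sim\mathcal N(0,1)$. This is $\beta^2/2$-zCDP, because $\ln S$ has sensitivity at most $\beta$.

For $F_i$, report their estimate if $ve^{2N}\le V_{F_i}$, and ours otherwise. This rule is post-processing. For a given $G$ it is independent of both estimates, so the result is unbiased. Its variance is at most
$$v\Pr[ve^{2N}\le V_{F_i}]+V_{F_i}\Pr[ve^{2N}>V_{F_i}].$$
By Markov's inequality and $\mathbb Ee^{\pm2N}=e^2$, the two terms are at most $\min\{v,e^2V_{F_i}\}$ and $\min\{V_{F_i},e^2v\}$. Their sum is at most $(1+e^2)\min\{v,V_{F_i}\}$. ∎

**The first two rows of Table 1.** Apply (2) with $G'=K_n$. Every rooted density is at least $1-2m/n\ge1/2$, so deleting any edge changes $t(F,K_n)$ by at least $e(F)/n^2$. This gives $S(K_n)^2\ge d/n^4$, and the trees alone give $d=2^{\Omega(m)}$. It also shows that the terms of $P_F(Y)$ linear in $Z$ have variance at least $\binom n2\frac2\rho\,e(F)^2/n^4$. These terms are orthogonal to all the others.

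### B.4 The lower bound

Write $\|Q\|_{\rm tr}$ for the sum of the singular values of $Q$.

**Lemma B.4.** *Fix $J$ patterns and restrict $\tau$ to them. Let $Q\in[0,1]^{J\times J}$. Let $G_\theta$, for $\theta\in\{-n,\dots,n\}^J$, be graphs on $[n]$. Suppose that, whenever both are defined, $G_\theta$ and $G_{\theta+e_j}$ are neighbors and*
$$\Big\|\tfrac{n^2}2\big(\tau(G_{\theta+e_j})-\tau(G_\theta)\big)-Qe_j\Big\|_\infty\le\zeta .$$
*Let $\mathcal M$ satisfy $D_2\le2\rho$ on neighbors and estimate each coordinate of $\frac{n^2}2\tau(G)$, for every $G$, with mean squared error at most $R^2$. Then*
$$\sqrt\rho\,R\ge\Omega\big(\|Q\|_{\rm tr}/J\big)-O\big(J\zeta+Je^{-\sqrt\rho\,n/2}\big).$$

*Proof.* Extend $G_\theta$ to $\theta\in\mathbb Z^J$ by clipping each coordinate to $[-n,n]$. Draw the $\theta_j$ independently with $\Pr[\theta_j=s]\propto e^{-\sqrt\rho|s|}$. The $L^2$ norms of $\theta_j$ and $(|\theta_j|-n)_+$ are $O(\rho^{-1/2})$ and $O(\rho^{-1/2}e^{-\sqrt\rho\,n/2})$.

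Let $\mu$ be the law of $(\theta,y)$ with $y=\mathcal M(G_\theta)$, and put
$$X(\theta,y)=y-\tfrac{n^2}2\tau(G_0)-Q\theta .$$
Telescoping from $G_0$ to $G_\theta$ shows that every coordinate satisfies
$$\|X_i\|_{L^2(\mu)}\le R':=R+O\big(J(\zeta+e^{-\sqrt\rho\,n/2})/\sqrt\rho\big).$$

Let $\mu_j$ be the law of $(\theta-e_j,y)$. Its density with respect to $\mu$ is the product of a ratio of prior weights, which lies in $[e^{-\sqrt\rho},e^{\sqrt\rho}]$ and has mean $1$, and the likelihood ratio of $\mathcal M$ on two equal or neighboring graphs. Therefore
$$1+\chi^2(\mu_j\|\mu)\le\big(1+(e^{\sqrt\rho}-1)^2\big)e^{2\rho}\le1+C_1\rho$$
for an absolute constant $C_1$. The means of $X$ under $\mu_j$ and $\mu$ differ by $Qe_j$. With $\Gamma=\operatorname{Cov}_\mu X$, the Cauchy–Schwarz inequality gives $\langle w,Qe_j\rangle^2\le C_1\rho\,w^\top\Gamma w$ for all $w$.

The polar decomposition of $Q$ provides an orthonormal basis $(w_j)$ with $\|Q\|_{\rm tr}=\sum_j\langle w_j,Qe_j\rangle$. Hence
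$$\|Q\|_{\rm tr}\le\sqrt{C_1\rho\,J\operatorname{tr}\Gamma}\le J\sqrt{C_1\rho}\,R'. \qquad∎$$

**Lemma B.5.** *Let $\Psi_{ij}=(1-2^{-j-1})^{2^i-1}$ for integers $i,j\ge0$. If $I$ is an interval of $N$ indices, then the principal submatrix $\Psi_I$ satisfies $\|\Psi_I\|_{\rm tr}=\Omega(N(1+\ln N))$.*

*Proof.* For $i\le j$ we have $0\le1-\Psi_{ij}\le2^{i-j-1}$. For $i>j$ we have
$$\Psi_{ij}\le\exp(-2^{i-j-2})\le2^{j-i+2}. \tag{5}$$
Summing over diagonals, $\Psi_I$ is within $12N$ in trace norm of the matrix $\mathbf 1[i\le j]$. The latter has the singular values $\big(2\sin\frac{(2s-1)\pi}{4N+2}\big)^{-1}\ge\frac N{\pi s}$ for $s=1,\dots,N$. Also $\|\Psi_I\|_{\rm tr}\ge\operatorname{tr}\Psi_I\ge N/2$. Thus $\|\Psi_I\|_{\rm tr}/N\ge\max\{\frac12,\frac{\ln N}\pi-12\}$. ∎

*Proof of Theorem 4.6.* It suffices to obtain $\sqrt\rho\,R=\Omega(L(m)L(k))$ from Lemma B.4. First let $m\ge m_0$, for a sufficiently large absolute constant $m_0$. Put $\ell=\lfloor\frac14\log_2m\rfloor$ and
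$$I_1=\{0,\dots,\min(\ell-1,\lfloor\log_2k\rfloor)\},\qquad I_2=\{2\ell,\dots,3\ell-1\}.$$
We use the $J=|I_1||I_2|\le\ell^2$ patterns $K_{2^i,2^{i'}}$ with $(i,i')\in I_1\times I_2$. Each has treewidth $2^i\le k$ and at most $m$ edges.

**The graphs.** For each $j\in I_1\cup I_2$, reserve a group $S_j$ of $\lceil\sqrt{2n}\rceil$ nodes. The remaining $n_0\ge n/2$ nodes form a clique. Join each node of $S_j$ to all but $\lfloor2^{-j-1}n_0\rfloor$ clique nodes. For each $(j,j')\in I_1\times I_2$, order the at least $2n$ pairs between $S_j$ and $S_{j'}$. The graph $G_\theta$ contains the first $n+\theta_{jj'}$ of them.

**The increments.** Let $x\in S_j$ and $y\in S_{j'}$, and let $W$ interpolate between two of these graphs. The ends of an edge $uv$ of a bipartite pattern have no common neighbor. All nodes other than $u,v$ land in the clique, except with probability $O(m\ell/\sqrt n)$. Collisions and rounding contribute $O(m/n)$. Hence
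$$t^{xy}_{uv}(F,W)=(1-2^{-j-1})^{\deg u-1}(1-2^{-j'-1})^{\deg v-1}+O(m\ell/\sqrt n).$$
For half of the ordered edges of $K_{2^i,2^{i'}}$, the main term is $\Psi_{ij}\Psi_{i'j'}$. For the other half it is at most $\Psi_{i'j}\le\exp(-2^{\ell-1})$, by (5). By (2), Lemma B.4 applies with the Kronecker product
$$Q=\tfrac12\,\Psi_{I_1}\otimes\Psi_{I_2},\qquad\zeta=O(m\ell/\sqrt n)+\exp(-2^{\ell-1}).$$

**The bound.** The trace norm is multiplicative under Kronecker products. We have $|I_2|=\Omega(\log m)$ and, since $k\le m$, also $|I_1|=\Omega(\log2k)$. Lemma B.5 therefore gives $\|Q\|_{\rm tr}/J=\Omega(L(m)L(k))$. Since $\rho n\ge m^3$, the term $J\zeta+Je^{-\sqrt\rho\,n/2}$ tends to $0$ as $m\to\infty$, uniformly in $k$, $n$ and $\rho$. This proves the claim for $m\ge m_0$.

If $m<m_0$, then $L(m)L(k)=O(1)$. Use the single pattern $K_{1,1}$ and nested graphs $G_\theta$ with $n+\theta$ edges. Lemma B.4 applies with $J=1$, $Q=1$ and $\zeta=0$. It gives $\sqrt\rho\,R=\Omega(1)$ once $C_0$ is large enough. ∎
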